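\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ta}[1]{[\![#1]\!]}
\newcommand{\FCFS}{\mathrm{FCFS}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\ALL}{\mathrm{ALL}}
\DeclareMathOperator{\av}{av}

\title{The Optimal Heavy Traffic Delay of Large Scale Power-of-$d$ Load Balancing with Unknown Phase-Type Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
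We study $N$ servers under load $\lambda$, where each job must be assigned on arrival to one of $d\ge 2$ randomly sampled servers. The job size distribution is known, but individual sizes are not. Hellemans and Van Houdt observed numerically that, with FCFS servers, the benefit of reporting attained service times fades as $\lambda$ approaches one. They suggested that Processor Sharing (PS) servers might behave differently.

We determine the optimal mean response time to first order as $\lambda\to1$ with $N(1-\lambda)\log\frac1{1-\lambda}\to\infty$. The result holds for every phase-type distribution, and more generally when the hazard rate is continuous and bounded and the mean residual size is bounded. The optimum is asymptotic to $\gamma^{-1}\log\frac{1}{1-\lambda}$, where $\gamma$ is obtained from one explicit function $g$ of the attained service time. For FCFS servers $\gamma=g(0)$, and SQ($d$) is already optimal. For PS servers $\gamma$ is the mean of $g$ under the equilibrium age distribution. If the scheduler may be chosen too, then $\gamma=\sup g$. Index policies that do not depend on $\lambda$ or $N$ come arbitrarily close to these constants.

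For every non-exponential distribution in our class, the PS optimum is a constant factor below the insensitive mean field value of SQ($d$), and this factor is unbounded over the class. Our bounds concern the $N$ server system and use no asymptotic independence assumption.
\end{abstract}

\section{Introduction}

In a large cluster a dispatcher can afford to query only a few servers per job. The standard solution is the SQ($d$) policy, which joins the shortest of $d$ randomly sampled queues \cite{mitz,vdk}. For exponential job sizes its mean response time in the large system limit grows like $\log\frac1{1-\lambda}/\log d$ as the load $\lambda$ tends to one \cite{mitz}. The corresponding constants for several workload based policies, again with exponential sizes, were found in \cite{hvh-critical}. Regimes in which $\lambda$ tends to one along with the number of servers are studied for exponential sizes in \cite{bl,eg}.

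When sizes are not exponential, the service that a job has already received says something about the service it still needs. It is not obvious how to use this information: Whitt \cite{whitt} showed that natural rules for choosing a queue can fail to be optimal. Hellemans and Van Houdt \cite{hvh} proposed that FCFS servers report the attained service time of the job in service, and evaluated seven such policies numerically for phase-type sizes. They found large gains over SQ($d$) at moderate load, which shrink as $\lambda\to1$. In a remark, and again in their conclusions, they suggested that a more substantial gain might survive at high load under Processor Sharing (PS), where all jobs in a queue have an informative attained service time.

This leaves two questions. Is the loss of the gain under FCFS a weakness of the particular policies, or is it unavoidable? And what is attained service information worth when the server can collect it for all of its jobs? We answer both by computing the best possible heavy traffic constant over all policies that do not see job sizes. Our results assume that the hazard rate is continuous and bounded and that the mean residual size is bounded, which is true for all phase-type distributions. The limits are taken with $d$ fixed, $\lambda\to1$ and $N(1-\lambda)\log\frac1{1-\lambda}\to\infty$. They also hold if $N\to\infty$ first.

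Let $S$ be a job size, with mean one, and let $S_e$ have density $\Prob(S>\cdot)$. Define $\theta>0$ and $g$ by
\begin{equation}\label{eq:g}
d\,\E[e^{-\theta S_e}]=1,\qquad g(a)=-\log\E\big[e^{-\theta(S-a)}\mid S>a\big].
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item For PS servers the optimal mean response time is asymptotic to $\log\frac1{1-\lambda}/\E[g(S_e)]$. We construct index policies that come arbitrarily close to this constant. Unless $S$ is exponential, $\E[g(S_e)]>\log d$, and the ratio can be arbitrarily large. The mean field value of SQ($d$) under PS has constant $1/\log d$ for every distribution \cite{blp10}, so relative to that benchmark the suggestion in \cite{hvh} is correct.
\item For FCFS servers the optimum is asymptotic to $\log\frac1{1-\lambda}/g(0)$ and is attained by SQ($d$). Thus no use of attained service times gives a first order gain at high load.
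\item If the scheduler may be chosen as well, the optimum is asymptotic to $\log\frac1{1-\lambda}/\sup g$. Two priority levels suffice to come arbitrarily close.
\end{enumerate}

The analysis in \cite{hvh} relies on the cavity method of \cite{blp10}. The asymptotic independence behind that method was proved in \cite{blp12} for special cases, such as SQ($d$) with FCFS servers and a decreasing hazard rate. We work directly with the $N$ server system. Optimal dispatching with known sizes and a fixed number of servers \cite{xgs} is a different problem, in which delays are of order $1/(1-\lambda)$.

The idea behind our results is that servers are idle a fraction $1-\lambda$ of the time under any stable policy, while no server can receive jobs at a rate above $d$. Each server must therefore hold a reserve of jobs that makes running empty this unlikely, and $g(a)$ is the contribution of a job of age $a$ to the reserve. We use several existing tools to make this precise: the exponential martingale of the M/G/1 workload \cite{asmussen}, exponential potentials centered at the average load \cite{ptw}, the principle of routing so as to minimize the drift of a potential \cite{te}, and the description of a PS queue by a branching process \cite{grish} and of its critical fluid limit by a renewal equation \cite{gpw,pw}.

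Section \ref{sec:model} describes the model and Section \ref{sec:policies} the policies. Section \ref{sec:analysis} states and proves the main theorems. Section \ref{sec:gain} compares the constants, and Section \ref{sec:concl} lists open problems.

\section{Model Description}\label{sec:model}

There are $N\ge d\ge2$ servers of unit speed, and jobs arrive as a Poisson process of rate $\lambda N$ with $\lambda<1$. Each job samples $d$ distinct servers uniformly at random, is immediately assigned to one of them, and stays there until it completes. We write
\[
\eps=1-\lambda,\qquad L=\log(1/\eps).
\]
Job sizes are i.i.d.\ copies of $S$, with $\E[S]=1$ and $\bar F(a)=\Prob(S>a)$. The \emph{age} of a job is its attained service time. Let $S_a$ have the law of $S-a$ given $S>a$, and put $m(a)=\E[S_a]$. Throughout we assume:
\begin{itemize}
\item[(A)] $\bar F(a)=\exp(-\int_0^a h)$ with $h$ continuous and bounded, and $m$ is bounded.
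\end{itemize}
For a phase-type distribution, $h(a)$ and $m(a)$ are averages of finitely many constants with respect to the conditional law of the phase, so (A) holds.

A policy consists of a dispatching rule and a scheduling rule. It is \emph{size-blind} if its decisions depend only on independent randomization and on the observed history of the whole system: arrival instants, samples, assignments, service given and departures. It may depend on $\lambda$, $N$, $d$ and $\bar F$. We consider three classes $\cP$ of size-blind policies. In the classes $\FCFS$ and $\PS$ all servers use the named discipline. In the class $\ALL$ any preemptive scheduling rule is allowed.

The state $x$ of a server is the multiset of the ages of its jobs. The empty state is $\emptyset$, and $x^+$ is $x$ with an extra job of age $0$. We write $\langle\psi,x\rangle=\sum_{a\in x}\psi(a)$ and
\[
Q(x)=\langle 1,x\rangle,\qquad Y(x)=\langle m,x\rangle,\qquad Z(x)=\langle g,x\rangle .
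\]
These are the queue length, the expected workload and the reserve. A subscript $i$ refers to server $i$. The average over $i$ is denoted by $\av_i$, and we abbreviate $\bar Q=\av_iQ_i$, $\bar Y=\av_i Y_i$, and so on. The fraction of empty servers is $I$.

The system starts empty. For a function $H$ of the system state we put
\[
\ta{H}=\limsup_{t\to\infty}\frac1t\int_0^t\E[H(u)]\,du .
\]
In accordance with Little's law, the mean response time is $\E[R]=\ta{\bar Q}/\lambda$. Its infimum over $\cP$ is $R^*_\cP(\lambda,N)$. The three constants of interest are
\[
\gamma_\FCFS=g(0),\qquad \gamma_\PS=\E[g(S_e)]=\int_0^\infty g\bar F,\qquad \gamma_\ALL=\sup_{a\ge0}g(a).
\]

We record some consequences of (A). Write $\|\cdot\|$ for the supremum norm and put $\varphi=e^{-g}$. The variable $S_a$ is stochastically larger than an exponential variable with rate $\|h\|$. Together with Jensen's inequality this gives
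\[
m\ge 1/\|h\|,\qquad \log(1+\theta/\|h\|)\le g\le\theta m .
\]
Hence $Q$, $Y$ and $Z$ are within constant factors of each other. Differentiation gives
\begin{equation}\label{eq:ode}
m'=hm-1,\qquad \varphi'=(\theta+h)\varphi-h ,
\end{equation}
so $m$ and $g$ have bounded continuous derivatives. Further, $\E[S_e]=\E[m(S_e)]<\infty$. Finally, $\E[e^{-sS_e}]=(1-\E[e^{-sS}])/s$, so that
\begin{equation}\label{eq:sigma}
\theta=d(1-\sigma),\qquad\text{where }\sigma=\varphi(0).
\end{equation}

\section{Load Balancing Policies}\label{sec:policies}

We use the format of \cite{hvh}: each sampled server has an index $\xi(x)$, and the job joins a server with the smallest index. Ties may be broken by any, possibly randomized, rule based on the current state. For the two new policies we define a \emph{risk} $r(x)\in(0,1]$ and set
\begin{equation}\label{eq:D}
D(x)=r(x)-r(x^+),\qquad \xi(x)=-D(x).
\end{equation}
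The job thus goes where it reduces the risk most. We call this rule Largest Risk Reduction, or LRR($d$). A server reports a single number, the dispatcher has no memory, and neither $\lambda$ nor $N$ is used.

\subsection{Queue Length Based Policies with FCFS}\label{sec:polFCFS}

We call an index policy with FCFS servers \emph{of SQ($d$) type} if the queue it joins exceeds the shortest sampled queue by at most a fixed constant. Examples are SQ($d$) itself, the policy SQ($d$)-RTB of \cite{hvh}, which breaks ties by age, and the least expected workload policy LEW($d$) of \cite{hvh}.

\subsection{LRR($d$) with Processor Sharing}\label{sec:polPS}

Under PS the reserve $Z$ changes as jobs age, even if the workload stays constant. The risk therefore uses a forecast of $Z$. For a bounded function $\psi$ with bounded continuous derivative, let $k$ be the locally bounded solution of the renewal equation $k=\bar F\psi+\bar F*k$, and define
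\begin{equation}\label{eq:forecast}
\psi_\tau(a)=\frac{1}{\bar F(a)}\Big(\bar F(a+\tau)\psi(a+\tau)+\int_0^\tau\bar F(a+v)\,k(\tau-v)\,dv\Big),\qquad\tau\ge0 .
\end{equation}
One can think of $\langle\psi_\tau,x\rangle$ as the predicted value of $\langle\psi,\cdot\rangle$ in a PS queue with arrival rate one, after $\tau$ more units of service per job.

\begin{lemma}\label{lem:forecast}
\begin{enumerate}
\item[(i)] $\psi_0=\psi$. The function $(\tau,a)\mapsto\psi_\tau(a)$ is bounded, has bounded continuous partial derivatives, and satisfies $\partial_\tau\psi_\tau=\partial_a\psi_\tau-h\psi_\tau+\psi_\tau(0)$.
\item[(ii)] The map $\psi\mapsto\psi_\tau$ is linear and order preserving, and $m_\tau=m$.
\item[(iii)] $\psi_\tau\to m\,\E[\psi(S_e)]/\E[S_e]$ uniformly as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $\bar F$ is a probability density with mean $\E[S_e]$, and $\bar F\psi$ is continuous and directly Riemann integrable. So $k$ is continuous, and by the key renewal theorem \cite{asmussen} it converges to $\E[\psi(S_e)]/\E[S_e]$. In particular it is bounded. Iterating Markov's inequality gives
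\[
\bar F(a+v)/\bar F(a)\le 2^{-\lfloor v/(2\|m\|)\rfloor}\quad\text{for all }a.
\]
Boundedness of $\psi_\tau$ and (iii) now follow from \eqref{eq:forecast}.

Clearly $\psi_0=\psi$ and $\psi_\tau(0)=k(\tau)$. The function
\[
H(\tau,a)=\bar F(a)\psi_\tau(a)=(\bar F\psi)(a+\tau)+\int_0^\tau\bar F(a+\tau-v)k(v)\,dv
\]
is continuously differentiable, with $\partial_\tau H-\partial_aH=\bar F(a)k(\tau)$. This is the equation in (i). Moreover $|\partial_\tau H|\le\bar F(a)(\|\psi'\|+\|h\|\|\psi\|+2\|k\|)$, which bounds $\partial_\tau\psi_\tau$ and hence $\partial_a\psi_\tau$. For (ii), $k$ depends linearly and monotonically on $\psi$, and $k\equiv1$ when $\psi=m$.
\end{proof}

The policy LRR($d$)-PS has two small parameters $\delta,\eta>0$ and uses the risk
\begin{equation}\label{eq:rPS}
r(x)=\int_0^\infty\eta^2e^{-\eta^2\tau}\,e^{-\eta\langle z_\tau,x\rangle}\,d\tau,\qquad z_\tau=(1+\delta e^{-\tau})\,g_\tau .
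\end{equation}
A server thus has a high risk if its reserve is low now or is predicted to become low.

\subsection{LRR($d$) with Two Priority Levels}\label{sec:pol2L}

Fix $a^*>0$. Jobs with age below $a^*$ have preemptive priority over the others, and each of the two groups is served in FCFS order. This is one of the multilevel disciplines of \cite{km}. Put
\[
m_*(a)=\frac{\ind{a<a^*}}{\bar F(a)}\int_a^{a^*}\bar F,\qquad U(x)=\langle m_*,x\rangle,\qquad p=m_*(0)\in(0,1),
\]
so that $U$ is the expected amount of high priority work. The policy LRR($d$)-2L uses this scheduler and, for a small $\eta>0$, the risk
\begin{equation}\label{eq:r2L}
r=(1-\eta)e^{-\eta\kappa Y}+\eta\, e^{-\eta(\kappa Y-\chi U)},\qquad \kappa=\frac{g(a^*)}{m(a^*)},\quad \chi=\frac{(\kappa-g(0))^+}{p}.
\end{equation}

\section{Model Analysis}\label{sec:analysis}

\subsection{Statement of the Results}

\begin{theorem}\label{thm:main}
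Fix $d\ge2$ and a job size distribution satisfying (A). Let $\lambda\to1$, with $N=N(\lambda)$ such that $N\eps L\to\infty$. Then for $\cP\in\{\FCFS,\PS,\ALL\}$,
\[
\frac{R^*_\cP(\lambda,N)}{\log(1/(1-\lambda))}\longrightarrow\frac1{\gamma_\cP}.
\]
\end{theorem}

This follows at once from the next two theorems. Their bounds are uniform in $N$, so they also cover the order of limits in which $N\to\infty$ first.

\begin{theorem}\label{thm:lower}
Assume (A). There is a constant $C$, depending only on $d$ and $\bar F$, such that for all $N\ge d$ and all $\lambda$ with $L\ge1$, every policy in $\cP$ satisfies
\[
\E[R]\ge\frac{L-\log L}{\gamma_\cP}-C .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (A), fix $d\ge2$ and let $\omega>0$. For each of the following policies there are constants $C$ and $\eps_0>0$ such that
\[
\E[R]\le(1+\omega)\frac{L}{\gamma_\cP}+C+\frac{C}{N\eps}\qquad\text{whenever }\eps\le\eps_0\text{ and }N\ge\eps^{-1/2}.
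\]
\begin{enumerate}
\item[(a)] For $\cP=\FCFS$: any policy of SQ($d$) type.
\item[(b)] For $\cP=\PS$: the policy LRR($d$)-PS, with suitable $\delta$ and $\eta$.
\item[(c)] For $\cP=\ALL$: the policy LRR($d$)-2L, with suitable $a^*$ and $\eta$.
\end{enumerate}
The parameters in (b) and (c) depend only on $\omega$, $d$ and $\bar F$.
\end{theorem}

We prove Theorem \ref{thm:lower} first. For Theorem \ref{thm:upper} we give general conditions on a risk function that bound the workload (Sections \ref{sec:criterion} and \ref{sec:workload}). We then verify them for each policy and convert workload into queue length (Sections \ref{sec:PS} to \ref{sec:2L}).

\subsection{Obtaining the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\E[R]<\infty$. Let $V_i(u)$ be the true workload of server $i$, and $\pi_i(u)\in[0,1]$ the rate at which it works. The observed history depends on the size of a job that is still present only through the fact that this size exceeds its age. So, given the history, the residual sizes are independent and a job of age $a$ has residual law $S_a$. Therefore
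\begin{equation}\label{eq:cond}
\E[V_i(u)]=\E[Y_i(u)],\qquad \E[e^{-\theta V_i(u)}]=\E[e^{-Z_i(u)}].
\end{equation}
For $s>0$,
\[
0\ge e^{-sV_i(t)}-1=s\int_0^t\pi_ie^{-sV_i}\,du-\sum_j e^{-sV_i(t_j-)}\big(1-e^{-sS^{(j)}}\big),
\]
where the sum runs over the jobs assigned to $i$, with arrival times $t_j\le t$ and sizes $S^{(j)}$. The sum only increases if we include all jobs that sample $i$. These form a Poisson process of rate $\lambda d$, so its expectation is at most $ds\,\E[e^{-sS_e}]\int_0^t\E[e^{-sV_i}]\,du$. Also $\pi_ie^{-sV_i}\ge e^{-sV_i}-(1-\pi_i)$.

Let $\E_t$ denote expectation at a uniform time in $[0,t]$ and a uniform server. We obtain
\[
\big(1-d\,\E[e^{-sS_e}]\big)\,\E_t[e^{-sV}]\le\E_t[1-\pi]=\eps+\E[\bar V(t)]/t ,
\]
where the equality is conservation of work. We have $\E[\bar V(t)]\le\|m\|\E[\bar Q(t)]$ and $\ta{\bar Q}<\infty$, so the right side is at most $2\eps$ for arbitrarily large $t$. Fix such a $t$.

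Take $s=\theta(1+1/L)\le2\theta$. By \eqref{eq:g}, $1-d\,\E[e^{-sS_e}]\ge d\theta\,\E[S_ee^{-2\theta S_e}]/L$. Jensen's inequality, \eqref{eq:cond} and $\eps^{-1/(L+1)}\le e$ give
\[
\E_t[e^{-Z}]\le\big(\E_t[e^{-sV}]\big)^{L/(L+1)}\le CL\eps=:e^{-\ell}.
\]
Here $\ell=L-\log L-\log C$, and we may assume $\ell\ge1$. By Jensen's inequality $\E_t[Z]\ge\ell$. This proves the claim for $\ALL$, where $Z\le\gamma_\ALL Q$. It also proves it for $\FCFS$, where at most one job has positive age and so $Z\le g(0)Q+\|g\|$.

Under PS each age grows at rate $1/Q$. With the convention $0/0=0$, a job of size $S$ therefore contributes at most $\int_0^Sg$ to $\sum_i\int_0^tZ_i/Q_i\,du$. Hence $\E_t[Z/Q]\le\lambda\gamma_\PS$. On the other hand,
\[
\sqrt Z\ge\sqrt\ell-(\ell-Z)^+/\sqrt\ell\ge\sqrt\ell-e^{\ell-Z}/\sqrt\ell .
\]
By the Cauchy--Schwarz inequality,
\[
\gamma_\PS\,\E_t[Q]\ge\E_t[Z/Q]\,\E_t[Q]\ge\big(\E_t[\sqrt Z]\big)^2\ge\big(\sqrt\ell-1/\sqrt\ell\big)^2\ge\ell-2 .\qedhere
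\]
\end{proof}

\subsection{Conditions on the Risk Function}\label{sec:criterion}

Under the policies of Section \ref{sec:policies} the system is a piecewise deterministic Markov process. In a nonempty state $x=\{a_j\}$, job $j$ is served at a rate $\pi_j(x)$, with $\sum_j\pi_j(x)=1$. Service acts on functions of $x$ through
\[
\cS H(x)=\sum_j\pi_j(x)\Big(\partial_{a_j}H(x)+h(a_j)\big(H(x\setminus a_j)-H(x)\big)\Big),
\]
with right derivatives. The generator $\cL$ of the system is the sum of these operators over the servers, plus the transitions $x_i\to x_i^+$. The latter have state dependent rates $\lambda_i\le\lambda d$ with $\av_i\lambda_i=\lambda$. From \eqref{eq:ode}, for any scheduler,
\begin{equation}\label{eq:basic}
\cS e^{-Z}=\theta e^{-Z}\ind{Q>0},\qquad \cL Y_i=\lambda_i-\ind{Q_i>0},\qquad\cL\bar Y=I-\eps .
\end{equation}

Jumps occur at rate at most $d+\|h\|$ per server. Let $\Gamma(H)$ be the sum, over all possible jumps, of the rate times the squared change in $H$. Thus $\Gamma(Y_i)=O(1)$ and $\Gamma(\bar Y)=O(1/N)$. We use the following elementary rules.
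\begin{itemize}
\item $\cL H^2=2H\cL H+\Gamma(H)$, and $\cL\,G(H)\le G'(H)\cL H$ for concave $G$, where $G'$ is any supergradient.
\item If all jumps of $H$ are at most $J$ in absolute value, then
\begin{equation}\label{eq:exp}
\cL e^H\le e^H\big(\cL H+e^J\Gamma(H)\big).
\end{equation}
\item If $H\ge0$ equals $1$ in the empty system and $\cL H\le-cH+H'$ with $\sup_t\E[H'(t)]\le C$, then $\sup_t\E[H(t)]\le1+C/c$.
\item If $H\ge0$ vanishes in the empty system, then $\int_0^t\E[\cL H]\,du\ge0$ for all $t$.
\end{itemize}
The first two rules also hold for $\cS$. The last two follow from Dynkin's formula. It applies because all functions below, and their images under $\cL$, grow at most exponentially in the number of jobs, which is dominated by a Poisson variable.

Fix $\kappa>0$ and $\delta\in(0,1/14]$. Consider a scheduler and, for every small $\eta>0$, a risk $r$ and a dispatching rule. Let $D$ be as in \eqref{eq:D}. We require constants $B\ge1$ and $\rho>0$ that \emph{do not depend on $\eta$}, and constants $c_\eta>0$, such that the following hold in all reachable states for all small $\eta$.
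\begin{enumerate}
\item[(C1)] $e^{-B\eta Y}\le r\le e^{-\eta Y/B}$, $\ \eta r/B\le D\le B\eta r$ and $D(\emptyset)\ge(1-\delta)\kappa\eta$. An arrival or a departure changes $\log r$ by at most $B\eta$.
\item[(C2)] In nonempty states, $\cS r\le D+B\eta^2r-\rho\eta\big(r-e^{-\eta(1-\delta)\kappa Y}\big)^+$.
\item[(C3)] $r\ge c_\eta\exp\big(-\eta(1+2\delta)\min(Z,\kappa Y)\big)$.
\item[(C4)] The value of $D$ at the chosen server is at least $e^{-B\eta}$ times its maximum over the sample.
\end{enumerate}
Condition (C2) is the essential one. It says that arrivals at rate one offset the effect of service on the risk up to second order, and that any risk not explained by a low workload decays.

\begin{proposition}\label{prop:work}
Assume (C1)--(C4), and define
\[
y=\frac{L}{(1-7\delta)\kappa},\qquad \Delta=\av_i|Y_i-\bar Y|+\bar Y(I+\eps)+1 .
\]
For every sufficiently small $\eta$ there are $C$ and $\eps_0>0$ such that, for $\eps\le\eps_0$ and $N\ge\eps^{-1/2}$,
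\[
\ta{\bar Y}\le y+C+\frac{C}{N\eps},\qquad \ta{\Delta}\le9\delta\,\ta{\bar Y}+C .
\]
\end{proposition}

\subsection{Bounding the Workload}\label{sec:workload}

In this section we assume (C1)--(C4) and $N\ge\eps^{-1/2}$. We first take $\eta$ small and then $\eps$ small. In particular $\eta\le1/8$, $\eps\le\min(\eta,\delta)$ and $\lambda e^{-B\eta}\ge1/2$. The constants $c,C>0$ may depend on $\eta$, while $C'$ may not. No constant depends on $\lambda$, $N$ or time, and all bounds on expectations are uniform in time.

The first lemma prevents the work from accumulating at a few servers.

\begin{lemma}\label{lem:tail}
Let $K=4B^2$ and $w_i=Y_i-K\bar Y$. There is an $s>0$, independent of $\eta$, such that $\E[e^{sw_i}]\le C$.
\end{lemma}

\begin{proof}
By (C1) and (C4), server $i$ can be chosen from a sample containing $j$ only if
\[
Be^{-\eta Y_i/B}\ge e^{-B\eta}B^{-1}e^{-B\eta Y_j}.
\]
This means $Y_j\ge(Y_i-w_*)/B^2$, for a constant $w_*>0$ that depends on $\eta$. If $w_i>w_*$, then $i$ is busy and can be chosen only when all sampled servers have $Y_j>4\bar Y$. At most $N/4$ servers have this property, including $i$. So $\lambda_i\le d\,4^{-(d-1)}\le1/2$, and \eqref{eq:basic} gives $\cL w_i\le-1/2+K\eps\le-1/4$.

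The jumps of $w_i$, its drift and $\Gamma(w_i)$ are bounded by $C'$. By \eqref{eq:exp}, some $s>0$ independent of $\eta$ therefore satisfies $\cL e^{sw_i}\le-(s/8)e^{sw_i}+C$ in all states.
\end{proof}

The second lemma shows that the average risk is essentially as small as the average workload allows. Put $b=(1-2\delta)\kappa$ and $\hat Y=\min(\bar Y,y)$.

\begin{lemma}\label{lem:balance}
We have $\E\big[\bar r\,e^{\eta b\bar Y}\big]\le C$ and $\E\big[(\bar r\,e^{\eta b\hat Y})^{1/(\eta\delta)}\big]\le C$.
\end{lemma}

\begin{proof}
Let $(\tilde Y,n)$ be either $(\bar Y,1)$ or $(\hat Y,1/(\eta\delta))$, and put $\Phi=\bar r\,e^{\eta b\tilde Y}$. In both cases $\cL\tilde Y\le I$ and $\Phi^n\le e^{\kappa\bar Y/\delta}$.

\emph{Step 1: the drift of $\log\Phi$.} The maximum of $D$ over the sample is at least its maximum over two distinct uniformly chosen servers. The mean of the latter is at least
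\[
\bar D+\frac{1}{2N^2}\sum_{i,j}|D_i-D_j|\ge\bar D+\tfrac12\av_i|D_i-\bar D| .
\]
By (C4), and since $(1-\lambda e^{-B\eta})\bar D\le2B^2\eta^2\bar r$, this yields
\[
\av_i\lambda_iD_i\ge\bar D-2B^2\eta^2\bar r+\tfrac14\av_i|D_i-\bar D| .
\]
We have $\cL\bar r=\av_i(\cS r(x_i)-\lambda_iD_i)$. Using (C2) for busy servers and $\cS r(\emptyset)=0$ for empty ones, we get
\[
\cL\bar r\le-ID(\emptyset)+3B^2\eta^2\bar r-\av_iG_i,\qquad G_i=\tfrac14|D_i-\bar D|+\rho\eta\big(r_i-e^{-\eta(1-\delta)\kappa Y_i}\big)^+ .
\]
Now $\cL\log\Phi\le\cL\bar r/\bar r+\eta bI$, while $D(\emptyset)/\bar r\ge D(\emptyset)\ge\eta b$. So in every state
\begin{equation}\label{eq:logdrift}
\cL\log\Phi\le3B^2\eta^2-\av_iG_i/\bar r .
\end{equation}

\emph{Step 2: a lower bound on $\av_iG_i$.} Call a state \emph{good} if
\[
\Phi\ge\Phi_0:=\max\big(4B^2,e^{2\eta\kappa/(s\delta)}\big)\qquad\text{and}\qquad\av_ie^{sw_i}\le e^{\kappa\bar Y/\delta}.
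\]
Consider a good state. As $\bar r\le1$, we have $\bar Y\ge2/(s\delta)$. With $K'=K+\kappa/(s\delta)$ we have $\av_ie^{s(Y_i-K'\bar Y)}\le1$, and hence
\[
\av_i(Y_i-K'\bar Y)^+\le1/s\le\delta\bar Y/2 .
\]
If $q$ is the fraction of servers with $Y_i\ge(1-\delta)\bar Y$, then $\bar Y\le(1-\delta)\bar Y+qK'\bar Y+\delta\bar Y/2$. Thus $q\ge\delta/(2K')$.

Each of these servers satisfies
\[
e^{-\eta(1-\delta)\kappa Y_i}\le e^{-\eta b\tilde Y}=\bar r/\Phi\le\bar r/(4B^2).
\]
If $r_i>\bar r/(2B^2)$, it follows that $G_i\ge\rho\eta\bar r/(4B^2)$. Otherwise $D_i\le\eta\bar r/(2B)$, whereas $\bar D\ge\eta\bar r/B$, so that $G_i\ge\eta\bar r/(8B)$. Therefore
\begin{equation}\label{eq:G}
\av_iG_i/\bar r\ge\rho'\eta\qquad\text{in good states},
\end{equation}
with $\rho'>0$ independent of $\eta$.

\emph{Step 3: the second order term.} A jump at server $i$ changes $\log\bar r$ by at most $C'\eta r_i/(N\bar r)$, and it changes $\tilde Y$ by at most $\|m\|/N$. The numbers $r_i/(N\bar r)$ sum to one and are at most $1/(N\bar r)$. Hence
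\[
\Gamma(\log\Phi)\le C'\eta^2\min\big(1,1/(N\bar r)\big),
\]
and the jumps of $n\log\Phi$ are bounded by $C'$. By \eqref{eq:exp},
\begin{equation}\label{eq:Phin}
\cL\Phi^n\le n\Phi^n\Big(\cL\log\Phi+C'\eta^2\,n\min\big(1,1/(N\bar r)\big)\Big).
\end{equation}
In good states $n\min(1,1/(N\bar r))\le1$. This is trivial for $n=1$. In the other case $\Phi\ge1$ implies $1/\bar r\le e^{\eta by}\le\eps^{-2\eta}\le\eps^{-1/4}$, so that $1/(N\bar r)\le\eps^{1/4}\le1/n$ for small $\eps$.

For $\eta$ so small that $(3B^2+C')\eta\le\rho'/2$, the bounds \eqref{eq:logdrift}--\eqref{eq:Phin} give $\cL\Phi^n\le-c\Phi^n$ in good states. In all states they give $\cL\Phi^n\le C\Phi^n$. In a state that is not good, $\Phi^n\le\Phi_0^n+\av_ie^{sw_i}$. Altogether
\[
\cL\Phi^n\le-c\Phi^n+C+C\av_ie^{sw_i},
\]
and Lemma \ref{lem:tail} completes the proof.
\end{proof}

The third lemma produces the sharp constant. By the high moment in Lemma \ref{lem:balance}, a server with a low reserve has very few competitors. It then receives jobs at a rate close to $d$, the rate that appears in the lower bound.

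\begin{lemma}\label{lem:idle}
We have $\E[I\,\ind{\bar Y\ge y}]\le C\eps^{1+\delta}$.
\end{lemma}

\begin{proof}
Fix a server $i$. Let $\Phi=\bar r\,e^{\eta b\hat Y}$, $\beta=1-\delta$ and
\[
M=\exp\Big(\beta\big((1-5\delta)\kappa\hat Y-Z_i\big)\Big).
\]
By \eqref{eq:basic} and concavity, $\cS e^{-\beta Z}\le\beta\theta e^{-\beta Z}$. An arrival multiplies $e^{-\beta Z}$ by $\sigma^\beta$. By \eqref{eq:exp}, the other factor of $M$ has relative drift at most $\kappa I+C/N$. The two factors jump together only at events of server $i$, which adds at most $CM/N$. Thus
\begin{equation}\label{eq:M}
\cL M\le M\big(\beta\theta-\lambda_i(1-\sigma^\beta)+\kappa I+C/N\big).
\end{equation}

Let $u$ be the fraction of servers $j$ with $r_j\ge r_i/(2B^2)$. These include $i$ and all empty servers, so $I\le u$. By (C1) and (C4), only such a server can be chosen from a sample containing $i$. Hence $\lambda_i\ge\lambda d(1-(d-1)u)$. Strict concavity and \eqref{eq:sigma} give
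\[
d(1-\sigma^\beta)>d\beta(1-\sigma)=\beta\theta .
\]
So there is a constant $u_0>0$ such that, for small $\eps$, \eqref{eq:M} gives $\cL M\le-cM$ whenever $u\le u_0$. In all states $\cL M\le CM$.

Suppose that $u>u_0$ and $M\ge1$. Then $Z_i\le(1-5\delta)\kappa\hat Y$, so (C3) gives $r_i\ge c_\eta e^{-\eta(1-3\delta)\kappa\hat Y}$. By Markov's inequality,
\[
u_0<u\le2B^2\bar r/r_i\le C\Phi\,e^{-\eta\delta\kappa\hat Y}.
\]
Consequently $M\le e^{\kappa\hat Y}\le C\Phi^{1/(\eta\delta)}$.

We conclude that $\cL M\le-cM+C+C\Phi^{1/(\eta\delta)}$ in all states, and Lemma \ref{lem:balance} gives $\E[M]\le C$. If server $i$ is empty and $\bar Y\ge y$, then $M\ge e^{(1-6\delta)\kappa y}\ge\eps^{-(1+\delta)}$. Apply Markov's inequality and average over $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:work}]
Since $I\le\bar r$, Lemma \ref{lem:balance} gives $\E[Ie^{\eta b\bar Y}]\le C$. Together with Lemma \ref{lem:idle},
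\[
\E[I(\bar Y-y)^+]\le C\int_y^\infty\min\big(\eps^{1+\delta},e^{-\eta bv}\big)\,dv\le CL\eps^{1+\delta}\le C\eps .
\]
By \eqref{eq:basic},
\[
\cL\big((\bar Y-y)^+\big)^2\le2(\bar Y-y)^+(I-\eps)+C/N .
\]
Taking time averages yields $\ta{(\bar Y-y)^+}\le C+C/(N\eps)$, which is the first claim.

By (C3) and Lemma \ref{lem:balance}, $\E\big[\av_i\exp\big(\eta\kappa((1-2\delta)\bar Y-(1+2\delta)Y_i)\big)\big]\le C$. Also
\[
(\bar Y-Y_i)^+\le\big((1-2\delta)\bar Y-(1+2\delta)Y_i\big)^++2\delta(\bar Y+Y_i).
\]
Hence $\E[\av_i|Y_i-\bar Y|]=2\,\E[\av_i(\bar Y-Y_i)^+]\le8\delta\,\E[\bar Y]+C$. As $\E[I\bar Y]\le C$ and $\eps\le\delta$, the second claim follows.
\end{proof}

In the next three sections, $c_0$ and $C_0$ are positive constants that do not depend on $\delta$, $\eta$, $\lambda$ or $N$. The factor $1/\lambda$ in $\E[R]=\ta{\bar Q}/\lambda$ is absorbed by taking $\eps_0$ small.

\subsection{Processor Sharing Servers}\label{sec:PS}

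\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Let $\kappa=\gamma_\PS/\E[S_e]$. By Lemma \ref{lem:forecast}(i), in a nonempty state under PS,
\begin{equation}\label{eq:transport}
\cS\langle\psi_\tau,x\rangle=\frac{\langle\partial_a\psi_\tau-h\psi_\tau,x\rangle}{Q}=\frac{\partial_\tau\langle\psi_\tau,x\rangle}{Q}-\psi_\tau(0).
\end{equation}

\emph{Step 1: conditions (C1), (C3) and (C4).} Lemma \ref{lem:forecast}(ii) gives $c_0m\le g_\tau\le z_\tau\le C_0m$. Part (iii) gives $z_\tau\to\kappa m$ uniformly, and part (i) gives $g_\tau\to g$ uniformly as $\tau\to0$. So there are $\tau_0,\tau_1>0$, depending on $\delta$, with
\[
z_\tau\le(1+2\delta)g\quad(\tau\le\tau_0),\qquad (1-\delta)\kappa m\le z_\tau\le(1+2\delta)\kappa m\quad(\tau\ge\tau_1).
\]
Restricting the integral in \eqref{eq:rPS} to either range proves (C3).

Let $\nu(d\tau)=\eta^2e^{-\eta^2\tau}d\tau$ and $\zeta_\tau=\langle z_\tau,x\rangle$. Then
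\[
D=\int e^{-\eta\zeta_\tau}\big(1-e^{-\eta z_\tau(0)}\big)\,\nu(d\tau).
\]
The probability measure $\nu$ moves off to infinity as $\eta\to0$, so $D(\emptyset)/\eta\to\kappa$. The rest of (C1) follows from $c_0m\le z_\tau\le C_0m$. Condition (C4) holds by definition.

\emph{Step 2: condition (C2).} By \eqref{eq:transport},
\[
\cS\zeta_\tau=\frac{\partial_\tau\zeta_\tau+\delta e^{-\tau}\langle g_\tau,x\rangle}{Q}-z_\tau(0)\ge\frac{\partial_\tau\zeta_\tau}{Q}+c_0\delta e^{-\tau}-z_\tau(0).
\]
Using \eqref{eq:exp} and $\eta z_\tau(0)\le1-e^{-\eta z_\tau(0)}+C_0\eta^2$, we find
\[
\cS e^{-\eta\zeta_\tau}\le\frac{\partial_\tau e^{-\eta\zeta_\tau}}{Q}+e^{-\eta\zeta_\tau}\Big(1-e^{-\eta z_\tau(0)}+C_0\eta^2-c_0\delta\eta e^{-\tau}\Big).
\]
We integrate this against $\nu$. Integration by parts gives $\int\partial_\tau e^{-\eta\zeta_\tau}\,\nu(d\tau)\le\eta^2r$, and $Q\ge1$. Further,
\[
\int e^{-\tau}e^{-\eta\zeta_\tau}\,\nu(d\tau)\ge e^{-\tau_1}\int_0^{\tau_1}e^{-\eta\zeta_\tau}\,\nu(d\tau)\ge e^{-\tau_1}\big(r-e^{-\eta(1-\delta)\kappa Y}\big)^+ .
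\]
So (C2) holds with $\rho=c_0\delta e^{-\tau_1}$, and Proposition \ref{prop:work} applies.

\emph{Step 3: from workload to queue length.} Let $\psi=1-m/\E[S_e]$, so that
\[
Q=Y/\E[S_e]+\langle\psi,x\rangle .
\]
As $\E[\psi(S_e)]=0$, Lemma \ref{lem:forecast}(iii) gives $\|\psi_\tau\|\to0$. Define
\[
H_{\tau,i}=\langle\psi_\tau,x_i\rangle-\psi_\tau(0)(Y_i-\bar Y).
\]
The arrival rate $\lambda_i$ cancels from its drift. Indeed, with $0/0=0$, \eqref{eq:basic} and \eqref{eq:transport} give
\[
\cL H_{\tau,i}=\frac{\partial_\tau\langle\psi_\tau,x_i\rangle}{Q_i}+\psi_\tau(0)(I-\eps).
\]
Both terms on the right are bounded by $C_0$, and so is $\Gamma(H_{\tau,i})$. Therefore
\[
\av_i\cL H_{\tau,i}^2\le\av_i\frac{\partial_\tau\big(\langle\psi_\tau,x_i\rangle^2\big)}{Q_i}+C_0\Delta .
\]
Integrate over $\tau\in[0,T]$ and take time averages. By Proposition \ref{prop:work} and $Q\le C_0Y$,
\[
\ta{\av_i\langle\psi,x_i\rangle^2/Q_i}\le\|\psi_T\|^2\ta{\bar Q}+C_0T\ta{\Delta}\le C_0\big(\|\psi_T\|^2+T\delta\big)\ta{\bar Y}+CT .
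\]
For any $v>0$ we have $\langle\psi,x\rangle\le vQ+\langle\psi,x\rangle^2/(vQ)$. Hence
\[
\ta{\bar Q}\le\Big(\frac1{\E[S_e]}+C_0v+\frac{C_0(\|\psi_T\|^2+T\delta)}{v}\Big)\Big(\frac{L}{(1-7\delta)\kappa}+C+\frac C{N\eps}\Big)+\frac{CT}v .
\]
Choose $v$ small, then $T$ large, then $\delta$ small, and finally $\eta$ as in Proposition \ref{prop:work}. Since $\kappa\,\E[S_e]=\gamma_\PS$, this proves the claim.
\end{proof}

\subsection{FCFS Servers}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Let $\kappa=g(0)$ and $r=e^{-\eta\kappa Y}$. This risk is used only in the analysis. We have $D=(1-e^{-\eta\kappa})r$, and (C1) is clear. By \eqref{eq:exp},
\[
\cS r\le(\eta\kappa+C_0\eta^2)r\le D+C_0\eta^2r,
\]
with a larger $C_0$ in the last term. The positive part in (C2) vanishes, so (C2) holds.

At most one job has positive age, so $|Y-Q|\le C_0$ and $|Z-\kappa Y|\le C_0$. The first bound gives (C4) for any policy of SQ($d$) type, and the second gives (C3). Proposition \ref{prop:work} yields
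\[
\ta{\bar Q}\le\frac{L}{(1-7\delta)g(0)}+C+\frac{C}{N\eps},
\]
and $\delta$ can be taken arbitrarily small.
\end{proof}

\subsection{Servers with Two Priority Levels}\label{sec:2L}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Fix $a^*>0$ with $g(a^*)$ close to $\gamma_\ALL$. Constants may now depend on $a^*$. With $\kappa$ and $\chi$ as in \eqref{eq:r2L}, let $z=\kappa m-\chi m_*$ and $\zeta=\langle z,x\rangle=\kappa Y-\chi U$. Then
\[
z(0)=\min(\kappa,g(0)),\qquad z(a^*)=g(a^*).
\]
On $[0,a^*]$ the function $\bar Fz$ has derivative $(\chi-\kappa)\bar F$, so it is monotone there, and it is positive at both ends. Beyond $a^*$ we have $z=\kappa m$. Thus $c_0m\le z\le\kappa m$. Together with $D(\emptyset)\ge(1-\eta)(1-e^{-\eta\kappa})$, this gives (C1).

In a reachable state all but at most two jobs have age $0$ or $a^*$. Hence $\zeta\le\min(Z+C_0,\kappa Y)$, which gives (C3). For the same reason,
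\begin{equation}\label{eq:Q2L}
Q\le Y/m(a^*)+U/p+2 .
\end{equation}
Condition (C4) holds by definition.

For (C2), note that $\cS U=-\ind{U>0}$ and that an arrival increases $U$ by $p$. Applying \eqref{eq:exp} to both terms of $r$ gives, in nonempty states,
\[
\cS r\le D+C_0\eta^2r+\eta^2\chi\big(p-\ind{U>0}\big)e^{-\eta\zeta}.
\]
If $\chi U=0$, then $r=e^{-\eta\zeta}=e^{-\eta\kappa Y}$. The last term is then at most $\chi\eta^2r$, and the positive part in (C2) vanishes. If $\chi U>0$, we use $\eta e^{-\eta\zeta}\ge(r-e^{-\eta(1-\delta)\kappa Y})^+$ and obtain (C2) with $\rho=\chi(1-p)$. So Proposition \ref{prop:work} applies.

It remains to bound $U$. For $H_i=U_i-p(Y_i-\bar Y)$ we have
\[
\cL H_i=p\,\ind{Q_i>0}-\ind{U_i>0}+p(I-\eps).
\]
Hence $\av_i\cL H_i^2\le-2(1-p)\bar U+C_0\Delta$, and so $\ta{\bar U}\le C_0\ta{\Delta}$. With \eqref{eq:Q2L},
\[
\ta{\bar Q}\le\Big(\frac1{m(a^*)}+C_0\delta\Big)\Big(\frac{L}{(1-7\delta)\kappa}+C+\frac C{N\eps}\Big)+C .
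\]
Since $\kappa\,m(a^*)=g(a^*)$, taking $\delta$ small proves the claim.
\end{proof}

\begin{remark}
In the range of Theorem \ref{thm:upper} the three policies are positive recurrent. Indeed, from any state with at most $n$ jobs in total, the system is empty $2n\|m\|$ time units later with a probability that is bounded below. As $\ta{\bar Q}<\infty$, the system is empty a positive fraction of the time, so its regeneration cycles have finite mean. Thus $\E[R]$ is the stationary mean response time.
\end{remark}

\section{Impact of the Attained Service Time Information}\label{sec:gain}

In \cite{hvh} a policy $P$ is assessed by the relative reduction $E_{W,rel,P}$ in the mean waiting time $\E[R]-1$ compared to SQ($d$). For FCFS servers, Theorems \ref{thm:lower} and \ref{thm:upper}(a) give the following.

\begin{corollary}\label{cor:fcfs}
In the setting of Theorem \ref{thm:main}, SQ($d$) with FCFS servers satisfies $\E[R]\sim L/g(0)$. Every family of size-blind dispatching policies $P$ with FCFS servers has $\limsup E_{W,rel,P}\le0$. For SQ($d$)-RTB and LEW($d$) we have $E_{W,rel,P}\to0$.
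\end{corollary}

For PS servers our benchmark is the mean field (cavity) model of SQ($d$). Its queue length distribution is the same as for exponential sizes \cite{blp10}, so its mean response time is asymptotic to $L/\log d$ \cite{mitz}. We do not prove that the $N$ server system under SQ($d$) and PS follows this model. By Theorem \ref{thm:main}, the best possible relative improvement over the benchmark tends to $1-\log d/\gamma_\PS$.

As in \cite{hvh}, HEXP($SCV,f$) denotes the two phase hyperexponential distribution with mean one and squared coefficient of variation $SCV$, in which the short jobs bring a fraction $f$ of the work.

\begin{proposition}\label{prop:gain}
Under (A) we have $\log d\le\gamma_\PS\le\gamma_\ALL$, and both inequalities are strict unless $S$ is exponential. For HEXP($SCV,f$) job sizes with fixed $f\in(1/d,1)$, we have $\gamma_\PS\to\infty$ as $SCV\to\infty$.
\end{proposition}

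\begin{proof}
A job whose age has the law of $S_e$ has a residual size with the same law. So $\E[e^{-g(S_e)}]=\E[e^{-\theta S_e}]=1/d$, and Jensen's inequality gives $\gamma_\PS\ge\log d$. As $g$ is continuous and $\bar F>0$, equality in either inequality forces $g$ to be constant. By \eqref{eq:ode}, $h$ is then constant.

For HEXP($SCV,f$) the rates of the two phases satisfy $\mu_1\to1/f$ and $\mu_2\to0$, and their probabilities are $f\mu_1$ and $(1-f)\mu_2$. The variable $S_e$ mixes the same two exponentials with weights $f$ and $1-f$. By \eqref{eq:g}, $df\mu_1/(\mu_1+\theta)\le1$, so $\theta\ge(df-1)\mu_1$. Conditioning on the phase gives, for $a\ge1/\mu_2$,
\[
\varphi(a)\le\frac{f\mu_1}{(1-f)\mu_2}\,e^{-(\mu_1-\mu_2)/\mu_2}+\frac{\mu_2}{\theta}\longrightarrow0 .
\]
As $\Prob(S_e\ge1/\mu_2)\ge(1-f)/e$ and $g\ge0$, we obtain $\gamma_\PS\to\infty$.
\end{proof}

Under PS the limiting improvement is thus positive for every non-exponential distribution satisfying (A), and it can be arbitrarily close to $100\%$. The base case of \cite{hvh} has $d=5$ and HEXP($10,1/2$) job sizes. Here $\theta$ is the positive root of $\theta^2-3\theta-8/11$, and numerical evaluation gives
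\[
\gamma_\FCFS\approx1.04,\qquad\log d\approx1.61,\qquad\gamma_\PS\approx2.1,\qquad\gamma_\ALL\approx3.55 .
\]
In this example the limiting gain from attained service times is about $23\%$ under PS, against none under FCFS.

\section{Conclusions and Future Work}\label{sec:concl}

For large systems at high load and job sizes satisfying (A), the optimal delay is governed by the protection against idleness that each stored job provides. Under FCFS almost all stored jobs have age zero. Under PS the relevant ages follow the equilibrium distribution. A scheduler that is free to preempt can hold jobs near the most useful age. This accounts for the constants $g(0)$, $\E[g(S_e)]$ and $\sup g$.

Our upper bounds need a bounded mean residual size, so power law distributions remain open. The new policies use the job size distribution, and we do not know whether a single index can reach $\gamma_\PS$ for all distributions. Finally, our results are first order and have no explicit rate of convergence. A second order analysis would show at which loads the limiting constants become accurate.

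\end{document}
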